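# Sharp condition-free guarantees for a truncated minimal residual method for the trust-region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan proved that the truncated conjugate gradient method attains half of the optimal decrease of a strictly convex trust-region subproblem (TRS). We determine the corresponding guarantees for minimal residual steps. Our method runs MINRES once with a fixed multiplier, stops at the boundary, and leaves along the residual when the curvature of the residual is small. In exact arithmetic, for every convex TRS of radius $\Delta$ and with the multiplier fixed at zero, the step attains the fraction $c_*=0.8392\ldots$ of the optimal decrease, is at least as good as every point of the ball of radius $0.7861\ldots\Delta$, and lies within $30^\circ$ of an exact solution. All three constants are best possible. For an indefinite matrix, the first two guarantees hold relative to the model whose negative eigenvalues are replaced by zero. If a vector with Rayleigh quotient at most $c_*$ times the smallest eigenvalue is also given, the fraction $c_*$ of the true global decrease is attained, in the easy case and the hard case alike. A variant attains $3/4$ of the optimal decrease in cubic regularization, provided that the matrix is positive semi-definite or a somewhat more accurate eigenvector is given. We also bound the number of iterations without using a condition number.

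**Keywords:** trust-region subproblem; minimal residual method; truncated conjugate gradient method; Krylov subspace; hard case; cubic regularization

## 1. Introduction

The subject of this paper is the *trust-region subproblem* (TRS) [1, 2]

$$\min_{\|x\|\le\Delta}\Big\{f(x)=\frac12x^TAx+x^Tg\Big\},\tag{1.1}$$

with a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $g\ne0$ and a radius $\Delta>0$. For large $n$, it is usually solved approximately in a Krylov subspace.

The truncated conjugate gradient (tCG) method of Steihaug [3] and Toint [4] follows the CG iterates for $Ax=-g$ until they leave the ball. Its main quality guarantee is due to Yuan [5]: if $A$ is positive definite, the step attains half of the optimal decrease, however ill-conditioned $A$ is. The generalized Lanczos trust-region (GLTR) method [6] minimizes $f$ over the feasible part of each Krylov subspace. It converges to higher accuracy [7–10], but it has to store or regenerate the Lanczos basis. Zhang and Feng [11] recently proposed the MRTR method, which fixes the GLTR multiplier and then minimizes the residual, as in MINRES [12]. They showed that this lowers the residual, and they named the hard case and cubic regularization as directions for further work.

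A lower residual does not by itself mean a better solution of (1.1). Fong and Saunders [13] proved that, for positive definite $A$, the MINRES iterates have the monotonicity properties needed for truncation. Dahito and Orban [14] built a trust-region method on the equivalent conjugate residual iteration. Liu and Roosta [15] showed that MINRES detects nonpositive curvature through its residuals; see [16, 17] for recent applications. To our knowledge, no counterpart of Yuan's theorem has been published for these steps. In statistics, the risk of early stopping has been compared with that of ridge regression, for gradient flow in [18] and for CG, with a spectrum-dependent factor, in [19].

We answer the following question: how well does one minimal residual run with a fixed multiplier solve (1.1)? Let $\varphi=(1+\sqrt5)/2$, let $\xi=0.5436\ldots$ be the real root of $\xi^3+\xi^2+\xi=1$, and put

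$$c_*=\xi(1+\xi)=0.8392\ldots.$$

If $A$ is positive semi-definite and the multiplier is fixed at zero, the output $\hat x$ of Algorithm 1 below satisfies

$$f(\hat x)\le c_*f(x_{\rm opt}),\qquad f(\hat x)\le\min_{\|z\|\le\Delta/\sqrt\varphi}f(z),\qquad \angle(\hat x,x_{\rm opt})\le30^\circ\tag{1.2}$$

for a global solution $x_{\rm opt}$. None of these constants can be improved. The worst-case loss of decrease is therefore about $16\%$, against $50\%$ for tCG. This comparison is at equal radius, and the minimal residual method may take more iterations than tCG.

The first two inequalities in (1.2) are two points of a sharp trade-off between decrease and radius. That trade-off holds for every symmetric $A$, once the negative eigenvalues are set to zero in the comparison model. Together with a rough eigenvector, it extends the first inequality to nonconvex problems, including the hard case.

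Section 2 collects the facts about the TRS and MINRES that we need. Section 3 presents the method, proves the guarantees, treats cubic regularization and bounds the number of iterations. Section 4 gives examples that establish sharpness, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for the $i$-th coordinate vector, and $s_{\min}$ for the smallest eigenvalue of $A$. For a symmetric matrix $H$, the notation $H\succcurlyeq0$ means that $H$ is positive semi-definite, $H^\dagger$ is the pseudoinverse, and $H_+$ is obtained by replacing the negative eigenvalues of $H$ by zero. Arithmetic is exact throughout.

## 2. Preliminaries

### 2.1. Solutions of the TRS and the fixed multiplier

**Theorem 2.1** ([1, 2]). *A feasible vector $x_{\rm opt}$ solves (1.1) globally exactly when some $\lambda_{\rm opt}\ge0$ satisfies*

$$(A+\lambda_{\rm opt}I)x_{\rm opt}=-g,\qquad\lambda_{\rm opt}(\Delta-\|x_{\rm opt}\|)=0,\qquad A+\lambda_{\rm opt}I\succcurlyeq0.$$

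The *hard case* is the case $\lambda_{\rm opt}=-s_{\min}$. We do not exclude it.

Fix a multiplier $\sigma\ge0$ and put

$$H=A+\sigma I,\qquad b=-g,\qquad q(x)=b^Tx-\tfrac12x^THx,\qquad q_+(x)=b^Tx-\tfrac12x^TH_+x.$$

Then

$$-f(x)=q(x)+\tfrac\sigma2\|x\|^2.\tag{2.1}$$

### 2.2. The MINRES path

Let $\mathcal K_k={\rm span}\{b,Hb,\ldots,H^{k-1}b\}$ and $\mathcal K_0=\{0\}$. The MINRES iterate $x_k$ minimizes $\|b-Hx\|$ over $\mathcal K_k$. Its residual $r_k=b-Hx_k$ is unique and orthogonal to $H\mathcal K_k$. For $i<j$, we have $r_i\in\mathcal K_j$ and $r_i-r_j\in H\mathcal K_j$. This gives the standard relations (cf. [15, Lemma 1])

$$r_i^THr_j=0,\qquad r_i^Tr_j=\|r_j\|^2\qquad(i<j).\tag{2.2}$$

For $r_k\ne0$, let $\gamma_k=r_k^THr_k/\|r_k\|^2$. Let $N$ be the first index for which $\gamma_N\le0$ or $r_{N+1}=0$. It exists because $H$-orthogonal vectors of positive curvature are linearly independent. For $0\le j\le N$, define

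$$u_j=\|r_j\|^{-2},\qquad v_j=u_jr_j,\qquad m_j=\frac1{v_j^THv_j}=\frac{\|r_j\|^2}{\gamma_j},$$

where $m_j$ is used only if $\gamma_j>0$. We set $u_{-1}=0$ and $v_{-1}=0$.

The *MINRES path* is the polygon through $x_0,\ldots,x_N$, continued to $x_{N+1}$ if $\gamma_N>0$.

**Lemma 2.1.** *We have $u_0<\cdots<u_N$. For $0\le i,j\le N$, the vectors $v_0,\ldots,v_j$ form a basis of $\mathcal K_{j+1}$, and*

$$b^Tv_j=1,\qquad v_i^Tv_j=\min\{u_i,u_j\},\qquad v_i^THv_j=0\ \ (i\ne j).\tag{2.3}$$

*The MINRES path is parametrized by*

$$x(\rho)=\sum_{j\in J}m_j\theta_jv_j,\qquad\theta_j=1-\rho u_j,\qquad J=\{0\le j\le N:\rho u_j<1\},\tag{2.4}$$

*with vertices $x_k=x(\|r_k\|^2)$. For a point of the path with $\rho>0$, the residual $r=b-Hx(\rho)$ satisfies*

$$\|r\|^2\le\rho=b^Tr,\qquad r^Tv_j=\min\{\rho u_j,1\},\qquad r/\rho\in{\rm conv}\{v_0,\ldots,v_N\}.\tag{2.5}$$

*If $\gamma_N>0$ or $H\succcurlyeq0$, then $\mathcal K_{N+1}$ is invariant under $H$.*

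*Proof.* The relations (2.3) restate (2.2), since $r_0=b$. For $j<N$, the inequality $\gamma_j>0$ and (2.2) force $r_{j+1}\ne r_j$. Thus $\|r_j\|^2-\|r_{j+1}\|^2=\|r_j-r_{j+1}\|^2>0$. The differences $v_j-v_{j-1}$ are then nonzero and orthogonal, which proves the claim about bases.

For a vertex $x_k$ and $j<k$, we have $v_j^THx_k=v_j^T(b-r_k)=1-u_j\|r_k\|^2$. This determines $x_k$ and gives (2.4) at the vertices. Between consecutive vertices, (2.4) is affine in $\rho$. Hence, for some $\vartheta\in[0,1]$,

$$r=(1-\vartheta)r_k+\vartheta r_{k+1},\qquad\rho=(1-\vartheta)\|r_k\|^2+\vartheta\|r_{k+1}\|^2.$$

Now (2.5) follows from (2.2) and the convexity of $\|\cdot\|^2$.

If $\gamma_N>0$, then $b=Hx_{N+1}=\sum_{j\le N}m_jHv_j$, so $Hv_N\in\mathcal K_{N+1}$. If $\gamma_N\le0$ and $H\succcurlyeq0$, then $Hv_N=0$. In both cases $\mathcal K_{N+1}$ is invariant. □

## 3. A truncated minimal residual method for the TRS

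The method follows the MINRES path and has a threshold $\varepsilon\in[0,1/4]$. For $\varepsilon=0$ and positive definite $H$, it is plain MINRES truncated at the boundary. The use of the residual as a direction of nonpositive curvature comes from [14, 15]. A positive threshold also permits this move when the curvature is small, which leads to the iteration bound in Section 3.3.

---

**Algorithm 1.** Truncated minimal residual method.

**Input:** $A$, $g$, $\Delta$, $\sigma\ge0$, $\varepsilon\in[0,1/4]$. **Output:** $\hat x$.

Set $x_0=0$ and $r_0=b$. For $k=0,1,\ldots$:

1. Find $\tau>0$ with $\|x_k+\tau r_k\|=\Delta$. If $\tau\gamma_k\le\varepsilon$, return $x_k+\tau r_k$.
2. Compute $x_{k+1}$ and $r_{k+1}$.
3. If $r_{k+1}=0$ and $\|x_{k+1}\|\le\Delta$, return $x_{k+1}$.
4. If $\|x_{k+1}\|\ge\Delta$, return the point of the segment $[x_k,x_{k+1}]$ with norm $\Delta$.

---

The algorithm stops at some $k\le N$. With the conjugate residual recurrences [20], it stores five vectors and forms one product $Hr_k$ per iteration.

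We call a nonzero vector *admissible with parameter $\rho>0$* if it has the form $x(\rho)+\tau r$, where $r=b-Hx(\rho)$ and one of the following holds:

- $\tau=0$;
- $\tau>0$, $\rho=\|r_k\|^2$ for some $k\le N$, and $\tau\gamma_k\le\varepsilon$.

Steps 1 and 4 return admissible vectors of norm $\Delta$.

### 3.1. Main results

We begin with two lemmas about a point $\bar x=x(\rho)$ of the path, with $\rho>0$ and residual $r$. Define

$$p=\frac{r^T\bar x}\rho=\sum_{j\in J}m_j\theta_ju_j,\qquad y=\bar x-pr,\qquad E=y^T\bar x=\|\bar x\|^2-p^2\rho,\qquad M=\bar x^TH\bar x.$$

The number $p$ is the absolute slope of the residual polynomial at zero. It is known to act as a reciprocal regularization parameter [19, 21]. For $j\in J$, put

$$h_j=v_j-u_jr,\qquad\psi_j=y^Tv_j,\qquad\text{and let}\qquad w=\sum_{j\in J}m_j\psi_jv_j.$$

Note that $y=\sum_{j\in J}m_j\theta_jh_j$.

**Lemma 3.1.** *We have $h_i^Tv_j\ge0$ for $i\in J$ and $0\le j\le N$, and $0\le\psi_j\le p\theta_j$ for $j\in J$. Moreover,*

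$$Hw=y,\qquad w^THw\le pE,\qquad0\le E\le pM,\tag{3.1}$$

$$\|\mu y+\nu r\|^2\le\mu^2E+\nu^2\rho\qquad\text{for all }\mu,\nu\in\mathbb R.\tag{3.2}$$

*Proof.* By (2.3) and (2.5),

$$h_i^Tv_j=\min\{u_i,u_j\}-u_i\min\{\rho u_j,1\}.$$

This is nonnegative because $\rho u_i<1$. For $j\in J$, it is at most $u_i\theta_j$. Summing over $i\in J$ with weights $m_i\theta_i$ gives $0\le\psi_j\le p\theta_j$.

Since $h_i=u_i(r_i-r)=u_iH(\bar x-x_i)$, we have $y=Hw'$ for some $w'\in{\rm span}\{v_j:j\in J\}$. The equations $v_j^THw'=\psi_j$ show that $w'=w$. The inequalities in (3.1) follow from the bounds on $\psi_j$ and

$$w^THw=\sum_{j\in J}m_j\psi_j^2,\qquad E=\sum_{j\in J}m_j\theta_j\psi_j,\qquad M=\sum_{j\in J}m_j\theta_j^2.$$

Finally, $\mu y+\nu r=\mu\bar x+(\nu-\mu p)r$ and $\|r\|^2\le\rho$. The left side of (3.2) is therefore at most

$$\mu^2(E+p^2\rho)+2\mu(\nu-\mu p)p\rho+(\nu-\mu p)^2\rho=\mu^2E+\nu^2\rho.\qquad\square$$

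The next lemma bounds $q_+$ on all of $\mathbb R^n$ in terms of four numbers attached to $\bar x$. It is in the spirit of the Gauss–Radau bounds of Golub and von Matt [22], but $H$ may be indefinite.

**Lemma 3.2.** *If $\lambda>0$ and $\lambda p\le1$, then for every $z\in\mathbb R^n$,*

$$2q_+(z)-\lambda\|z\|^2\le M-\frac{\lambda E}{1+\lambda p}+\frac\rho\lambda.\tag{3.3}$$

*Proof.* Put $\kappa=\lambda/(1+\lambda p)$ and $\tilde w=\bar x-\kappa w$. Then $b-H\tilde w=r+\kappa y$, and Lemma 3.1 gives

$$\tilde w^TH\tilde w+\frac{\|b-H\tilde w\|^2}\lambda\le M-2\kappa E+\kappa^2pE+\frac{\rho+\kappa^2E}\lambda=M-\kappa E+\frac\rho\lambda.\tag{3.4}$$

The maximum of the left side of (3.3) is $b^T(H_++\lambda I)^{-1}b$. We show that it does not exceed the left side of (3.4).

Define polynomials recursively by

$$R_j(s)=1-s\sum_{i<j}m_iu_i\Big(1-\frac{u_i}{u_j}\Big)R_i(s).$$

By (2.4), $r_j=R_j(H)b$. Hence $\bar x=\bar\pi(H)b$ and $\tilde w=\pi(H)b$, where

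$$\bar\pi=\sum_{j\in J}m_j\theta_ju_jR_j,\qquad\pi=\sum_{j\in J}m_j(\theta_j-\kappa\psi_j)u_jR_j.$$

By the spectral theorem, it suffices to prove

$$\Phi(s):=s\pi(s)^2+\frac{(1-s\pi(s))^2}\lambda\ge\frac1{\max\{s,0\}+\lambda}\qquad(s\in\mathbb R).$$

For $s\ge0$, this is the Cauchy–Schwarz inequality applied to $1=s\pi(s)+(1-s\pi(s))$.

Let $s<0$. By induction, every $R_j(s)$ is positive. Since $0\le\kappa\psi_j\le\theta_j$, we get $0\le\pi(s)\le\bar\pi(s)$. For $i<j$ with $j\in J$, we have $1-u_i/u_j\le\theta_i$, so $R_j(s)\le1-s\bar\pi(s)$. Therefore

$$\lambda\bar\pi(s)\le\lambda p\,(1-s\bar\pi(s))\le1-s\bar\pi(s).$$

Thus $(\lambda+s)\bar\pi(s)\le1$, and hence $(\lambda+s)\pi(s)\le1$. It follows that

$$\Phi(s)-\frac1\lambda=\frac{-s\pi(s)}\lambda\big(2-(\lambda+s)\pi(s)\big)\ge0.\qquad\square$$

We next normalize an admissible vector $\hat x=\bar x+\tau r$. Since $\hat x\ne0$, we have $p+\tau>0$. Multiplying $H$ and $b$ by a positive constant leaves the path, $\hat x$ and $\tau\gamma_k$ unchanged, and divides $p$ and $\tau$ by that constant. The inequalities to be proved are invariant under this scaling, with multipliers scaled in the same way. We may therefore assume $p+\tau=1$. Recall that $\|r\|^2=\rho$ whenever $\tau>0$. This gives

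$$p+\tau=1,\qquad\hat x=y+r,\qquad\|\hat x\|^2=E+\rho,\qquad\tau\,y^Tr=0,\qquad\tau^2r^THr\le\varepsilon\tau\rho.\tag{3.5}$$

Since $2q(\bar x)=M+2p\rho$, we also have

$$2q(\hat x)=M+2\rho-\tau^2r^THr\ge M+(2-\varepsilon\tau)\rho.\tag{3.6}$$

Our first theorem is the trade-off between decrease and radius. For $0<t\le1/\varphi$, let

$$\Delta_t=\frac\Delta t\sqrt{\frac{1-t}{1+t}}.$$

These radii fill the interval $[\Delta/\sqrt\varphi,\infty)$.

**Theorem 3.1.** *Let $A$ be symmetric and $\sigma\ge0$. If $0<t\le1/\varphi$ and $\varepsilon\le t^2$, then the output of Algorithm 1 satisfies*

$$q(\hat x)\ge t(1+t)\max_{\|z\|\le\Delta_t}q_+(z).$$

*Proof.* Put $c=t(1+t)\le1$. Suppose first that the algorithm stops in Step 3. Then $H$ is positive definite on the invariant subspace $\mathcal K_{N+1}$, so $H_+\hat x=H\hat x=b$. Hence $q(\hat x)=\max q_+\ge0$, and the claim holds.

Otherwise $\hat x$ is admissible, and we use (3.5). Choose $\lambda=t(1+t\tau)$, so that $\lambda p\le t(1+\tau)(1-\tau)\le t$. We have $c\Delta_t^2=\frac{1-t}t(E+\rho)$. For $\|z\|\le\Delta_t$, Lemma 3.2 gives

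$$2cq_+(z)\le cM+\lambda E\Big[\frac{1-t}t-\frac c{1+\lambda p}\Big]+\rho\Big[\frac{1+t}{1+t\tau}+(1-t)(1+t\tau)\Big].$$

The first bracket is at most $\frac{1-t}t-t=\frac{1-c}t$, and $0\le\lambda E\le\lambda pM\le tM$. So the first two terms sum to at most $M$.

The second bracket is convex in $\tau\in[0,1]$. It equals $2$ at $\tau=0$ and $2-t^2$ at $\tau=1$, so it is at most $2-t^2\tau\le2-\varepsilon\tau$. Now (3.6) gives $cq_+(z)\le q(\hat x)$. □

The values $t=\xi$ and $t=1/\varphi$ both exceed $1/2$, so they are allowed for every $\varepsilon\in[0,1/4]$. The first gives $\Delta_t=\Delta$. The second gives $t(1+t)=1$ and $\Delta_t=\Delta/\sqrt\varphi$. We obtain the following corollary.

**Corollary 3.1.** *Let $A$ be symmetric, $\sigma=0$, and $f_+(z)=\frac12z^TA_+z+z^Tg$. Then*

$$f(\hat x)\le c_*\min_{\|z\|\le\Delta}f_+(z),\qquad f(\hat x)\le\min_{\|z\|\le\Delta/\sqrt\varphi}f_+(z).$$

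*In particular, the first two inequalities in (1.2) hold if $A\succcurlyeq0$.*

To compete with the true optimum of a nonconvex problem, we fix the multiplier using an approximate eigenvector. Convexification by an eigenvalue estimate is used in [23], and the completion of an interior step along an approximate eigenvector goes back to [2].

**Corollary 3.2.** *Let $s_{\min}<0$, and let $e$ be a unit vector with $e^TAe\le c_*s_{\min}$. Run Algorithm 1 with $\sigma=-e^TAe/c_*$. Choose the sign of $e$ so that $e^T\hat x\ge0$, and choose $\mu\ge0$ with $\|\hat x+\mu e\|=\Delta$. Then, in both the easy case and the hard case,*

$$f(\hat x+\mu e)\le c_*f(x_{\rm opt}).$$

*Proof.* We have $H\succcurlyeq0$, $e^THe=(1-c_*)\sigma$ and $\mu\le\Delta$. Also, $\mu>0$ only if $H\hat x=b$. By (2.1) and Theorem 3.1 with $t=\xi$,

$$-f(\hat x+\mu e)=q(\hat x)-\tfrac12\mu^2(1-c_*)\sigma+\tfrac\sigma2\Delta^2\ge c_*\big(q(x_{\rm opt})+\tfrac\sigma2\Delta^2\big)\ge-c_*f(x_{\rm opt}).\qquad\square$$

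**Remark 1.** In the limiting problem with $g=0$, attaining the fraction $c_*$ is equivalent to finding such a vector $e$. Corollary 3.2 shows that a linear term costs one MINRES run and no further loss in the fraction.

We now compare the step itself with the solution.

**Theorem 3.2.** *Suppose that $A+\sigma I\succcurlyeq0$ and $0\le\sigma<\lambda_{\rm opt}$. Then $\|\hat x\|=\|x_{\rm opt}\|=\Delta$, and*

$$\angle(\hat x,x_{\rm opt})\le30^\circ,\tag{3.7a}$$

$$f(\hat x)-f(x_{\rm opt})\le\tfrac12(\lambda_{\rm opt}-\sigma)\Delta^2.\tag{3.7b}$$

*Proof.* Put $\lambda=\lambda_{\rm opt}-\sigma>0$ and $z=x_{\rm opt}=(H+\lambda I)^{-1}b$, so that $\|z\|=\Delta$. Every solution of $Hx=b$ is longer than $z$. Hence Step 3 does not stop the algorithm, and $\hat x$ is admissible with norm $\Delta$. We use the normalization (3.5).

*Positivity.* By Lemma 2.1, $z=\sum_{j=0}^N\zeta_jv_j$. Put $\omega_j=v_j^THz=\zeta_jv_j^THv_j$ and $\omega_{-1}=1$. Multiplying $Hz+\lambda z=b$ by $v_j^T$ gives $\omega_j+\lambda v_j^Tz=1$. By (2.3),

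$$\omega_{j-1}=\omega_j+\lambda(u_j-u_{j-1})\sum_{i\ge j}\zeta_i\qquad(0\le j\le N).$$

Recall that $v_j^THv_j$ is positive for $j<N$ and nonnegative for $j=N$. If $\zeta_N\le0$, backward induction gives $\omega_{-1}\le0$, which is false. So $\zeta_N>0$, and backward induction gives $\zeta_j>0$ for all $j$. In particular, $0\le\lambda v_j^Tz\le1$. By (2.5) and Lemma 3.1,

$$0\le\lambda r^Tz\le\rho,\qquad h_j^Tz\ge0\ \ (j\in J),\qquad y^Tz\ge0.\tag{3.8}$$

Let $a=y^T(\hat x-z)=y^T(\bar x-z)=E-y^Tz$. Since $y=Hw$ and $H(\bar x-z)=\lambda z-r$, we obtain from (3.8) and $0\le\psi_j\le p\theta_j$ that

$$a=\sum_{j\in J}m_j\psi_j(\lambda v_j^Tz-\rho u_j)\le\lambda\sum_{j\in J}m_j\psi_jh_j^Tz\le\lambda p\,y^Tz=\lambda p(E-a).\tag{3.9}$$

Put $d=z-\hat x$ and $D=\|d\|^2$. Since $\|z\|=\|\hat x\|$, we have $z^Td=D/2=-\hat x^Td$. Also $H(d+\tau r)=r-\lambda z$. Hence

$$y^Td=-a,\qquad r^Td=a-\frac D2,\qquad d^TH(d+\tau r)=a-\frac{(1+\lambda)D}2.\tag{3.10}$$

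*Proof of (3.7a).* Let $\eta=2-\sqrt3$. Since $D=2\Delta^2(1-\cos\angle(\hat x,z))$, we must show that $D\le\eta\Delta^2$.

Put $\tilde d=d+\frac\tau2r$. Then $w^TH\tilde d=y^T\tilde d=-a$. The Cauchy–Schwarz inequality and (3.1) give $a^2\le pE\,\tilde d^TH\tilde d$. Write $a=\alpha E$, with $\alpha=0$ if $E=0$. Since $(1+\tau)p\le1$ and $\varepsilon\le1/4$,

$$d^TH(d+\tau r)=\tilde d^TH\tilde d-\frac{\tau^2}4r^THr\ge(1+\tau)\alpha^2E-\frac{\tau\rho}{16}.$$

Combining this with (3.10) yields

$$(1+\lambda)D\le2\alpha(1-\alpha)E+\tau\Big(\frac\rho8-2\alpha^2E\Big).$$

If the last term is positive, we may replace $\tau$ by $1$. Then $D\le(2\alpha-4\alpha^2)E+\rho/8\le\Delta^2/4<\eta\Delta^2$.

Otherwise $(1+\lambda)D\le2\alpha(1-\alpha)E$ and $0\le\alpha\le1$. By (3.9), $\alpha\le\lambda(1-\alpha)$, that is, $(1+\lambda)(1-\alpha)\ge1$. Therefore

$$D\le2\alpha(1-\alpha)^2E\le4\eta^2\big((1-\eta)E+a\big).\tag{3.11}$$

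The second inequality uses the following identity, which holds because $\eta^2-4\eta+1=0$:

$$4\eta^2(1-\eta+\alpha)-2\alpha(1-\alpha)^2=2(\alpha-\eta)^2(2-2\eta-\alpha).$$

On the other hand, (3.2) and (3.10) give

$$0\le\|d+\eta y-\sqrt3\,r\|^2\le(1+\sqrt3)D-4a+\eta^2E+3\rho.$$

We insert the resulting bound on $4a$ into (3.11). Since $\eta^{-2}=7+4\sqrt3$ and $(2-\eta)^2=3$, we get

$$(7+4\sqrt3)D\le3(E+\rho)+(1+\sqrt3)D.$$

Thus $D\le\Delta^2/(2+\sqrt3)=\eta\Delta^2$.

*Proof of (3.7b).* We have $2(f(\hat x)-f(z))=d^T(H+\lambda I)d$. By (3.10) and (3.5),

$$d^THd=a-\frac{(1+\lambda)D}2-\tau(\rho-\lambda r^Tz)+\tau^2r^THr\le a-\frac{\lambda D}2+\lambda\tau\,r^Tz.$$

It now follows from (3.8) and (3.9) that

$$d^T(H+\lambda I)d\le\lambda\Big(p\,y^Tz+\tau\,r^Tz+\frac D2\Big)\le\lambda\Big(\hat x^Tz+\frac D2\Big)=\lambda\Delta^2.\qquad\square$$

**Remark 2.** If $\sigma=\lambda_{\rm opt}$, the algorithm returns $H^\dagger b$. Indeed, all residuals then lie in the range of $H\succcurlyeq0$, so $\gamma_N>0$ and $H^\dagger b=\sum_{j\le N}m_jv_j$. This vector has norm at most $\Delta$. The coefficient of $v_j$ in an admissible vector lies in $[0,m_j)$, and all products $v_i^Tv_j$ are positive. So every admissible vector is shorter than $\Delta$, and only Step 3 can stop the algorithm. In particular, $\hat x$ is an exact solution when $\sigma=\lambda_{\rm opt}=0$. This completes the proof of (1.2).

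**Remark 3.** The multiplier is fixed in [11] because it converges faster than the GLTR iterate. Whenever the fixed value satisfies the hypothesis of Theorem 3.2, the bound (3.7b) transfers its accuracy to the objective value of Algorithm 1, with no condition number.

### 3.2. Cubic regularization

An admissible vector also solves a Tikhonov problem to within a constant factor.

**Theorem 3.3.** *Let $H$ be symmetric, let $\hat x$ be admissible with parameter $\rho$, and put $\lambda=\sqrt\rho/\|\hat x\|$. Then*

$$q(\hat x)-\frac\lambda2\|\hat x\|^2\ge\frac34\max_{z\in\mathbb R^n}\Big\{q_+(z)-\frac\lambda2\|z\|^2\Big\}.$$

*Proof.* Use (3.5) and write $\Delta=\|\hat x\|$. Then $\rho=\lambda^2\Delta^2$ and $E=(1-\lambda^2)\Delta^2$, so $\lambda\le1$. Let $V$ be twice the left side and $V^*$ twice the maximum. By Lemma 3.2 and (3.6),

$$V^*\le M-\frac{\lambda E}{1+\lambda}+\lambda\Delta^2=M+\lambda^2\Delta^2,\qquad V\ge M+\Big(2\lambda^2-\lambda-\frac{\tau\lambda^2}4\Big)\Delta^2.$$

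Since $M\ge(1+\tau)pM\ge(1+\tau)E$, we conclude that

$$4V-3V^*\ge\big[(1-\tau)(1-2\lambda)^2+2\tau(1-\lambda)^2\big]\Delta^2\ge0.\qquad\square$$

Consider the cubic model [24] $F(z)=f(z)+\frac\beta3\|z\|^3$ with $\beta>0$. Let $\Delta(\rho)$ be the largest root of $\beta\Delta^2-\sigma\Delta=\sqrt\rho$. We modify Algorithm 1 as follows.

- Step 1 uses the radius $\Delta(\|r_k\|^2)$, and the tests in Steps 3 and 4 use $\Delta(\|r_{k+1}\|^2)$.
- Step 4 returns a point $x(\rho)$ of the segment with $\|x(\rho)\|=\Delta(\rho)$. It exists by continuity, and $\rho>0$.
- If Step 3 stops the algorithm, which requires $\sigma>0$, the output is extended to norm $\Delta(0)=\sigma/\beta$ along a given unit vector $\pm e$, as in Corollary 3.2.

**Corollary 3.3.** *If $A\succcurlyeq0$, take $\sigma=0$. Otherwise, let $e$ be a unit vector with $e^TAe\le\frac{11}{12}s_{\min}$, and take $\sigma=-\frac{12}{11}e^TAe$. Then the output of the modified algorithm satisfies $F(\hat x)\le\frac34\min F$.*

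*Proof.* In both cases $H\succcurlyeq0$. Put $\Delta=\|\hat x\|$ and $\lambda=\beta\Delta-\sigma$. The inequality $2\|z\|^3\ge3\Delta\|z\|^2-\Delta^3$ gives

$$-F(z)\le q(z)-\frac\lambda2\|z\|^2+\frac\beta6\Delta^3,$$

with equality at $z=\hat x$. After Step 1 or Step 4, we have $\lambda=\sqrt\rho/\Delta$, and Theorem 3.3 proves the claim.

After Step 3, we have $\lambda=0$, and $x_{k+1}$ maximizes $q$. The extension along $\pm e$ lowers $q$ by at most $\frac12\Delta^2e^THe=\frac1{24}\sigma\Delta^2=\frac14\cdot\frac\beta6\Delta^3$. The claim follows in this case too. □

### 3.3. The number of iterations

**Theorem 3.4.** *Let $H$ be symmetric and $0<\varepsilon\le1/4$. If Algorithm 1 reaches Step 2 in iteration $k\ge1$, then*

$$k^2\le\frac{3\sqrt2}4\,\chi\Big(5+\ln\frac\chi\varepsilon\Big),\qquad\text{where }\chi=\frac{\|H\|\Delta}{\|r_k\|}.$$

*Proof.* Scale $H$ and $b$ so that $\|r_k\|=1$; this does not change $\chi$. Then $u_k=1$, and we put $\theta_j=1-u_j$. All of $m_0,\ldots,m_k$ are positive. By (2.3), with the convention $1/m_{-1}=0$,

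$$\frac1{m_j}+\frac1{m_{j-1}}=(v_j-v_{j-1})^TH(v_j-v_{j-1})\le\|H\|(u_j-u_{j-1})\qquad(0\le j\le k).\tag{3.12}$$

Hence $\ell_j:=\min\{u_j-u_{j-1},\,u_{j+1}-u_j\}$ satisfies $\|H\|m_j\ell_j\ge1$ for $j<k$.

In Step 1 of iteration $k$, we have $\tau\le\Delta$ because $x_k^Tr_k\ge0$. The test failed, so $1/m_k=\gamma_k>\varepsilon/\Delta$. By (3.12), $\theta_{k-1}>\varepsilon/\chi$.

Let $X(u)$ be the sum of $m_j\theta_j$ over the indices $j<k$ with $u_j\ge u$. By (2.3) and (2.4), $\int_0^1X(u)^2\,du=\|x_k\|^2\le\Delta^2$. Thus

$$\sum_{j<k}m_j\theta_ju_j^{3/4}=\frac34\int_0^1X(u)u^{-1/4}\,du\le\frac{3\sqrt2}4\Delta.$$

Since $\theta_j^{-1}u_j^{-3/4}\le u_j^{-3/4}+\theta_j^{-1}$, we also have

$$\sum_{j<k}\frac{\ell_j}{\theta_ju_j^{3/4}}\le\sum_{j<k}\frac{u_j-u_{j-1}}{u_j^{3/4}}+\sum_{j<k}\frac{\theta_j-\theta_{j+1}}{\theta_j}\le4+1+\ln\frac{\theta_0}{\theta_{k-1}}\le5+\ln\frac\chi\varepsilon.$$

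The Cauchy–Schwarz inequality applied to $k\le\sum_{j<k}(\|H\|m_j\ell_j)^{1/2}$ finishes the proof. □

**Remark 4.** Let $A\succcurlyeq0$, $\sigma=0$ and $\varepsilon=1/4$. Concavity of $q$ and $r_k^Tx_k\ge0$ give $|f(x_{\rm opt})|\le q(x_k)+\|r_k\|\Delta$. If only the fraction $c_*$ is wanted, one may therefore also stop at $x_k$ when $6\|r_k\|\Delta\le q(x_k)$, because $6/7>c_*$. As long as this test fails, $\chi<7\|A\|\Delta^2/|f(x_{\rm opt})|$. The fraction $c_*$ is thus reached after

$$O\big(\sqrt{\chi_*\ln\chi_*}\big)\ \text{ products},\qquad\chi_*=2+\frac{\|A\|\Delta^2}{|f(x_{\rm opt})|}.$$

Up to the logarithm, this is the count that [10, Theorem 1] gives for GLTR.

## 4. Worst-case examples

We show that the constants in Theorem 3.1, in (3.7a) and in Theorem 3.3 cannot be improved, even for positive definite matrices of any given order $n\ge2$. The examples are analytic. In this section $\sigma=0$, so $H=A$ and $q=-f$.

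**Example 1.** Let $N=n-1$, $E>0$ and $\delta>0$. Put

$$u_0=\frac1{1+E},\qquad u_j=1+(j-1)\delta\quad(1\le j\le N),$$

$$m_0=\frac{(1+E)^2}E,\qquad m_j=\delta\quad(0<j<N),\qquad m_N=\frac1\delta.$$

Define $v_j=\sum_{i=0}^j\sqrt{u_i-u_{i-1}}\,e_{i+1}$. Let $A$ be the positive definite matrix with $v_j^TAv_j=1/m_j$ and $v_i^TAv_j=0$ for $i\ne j$. Finally, set $b=(1+E)v_0$ and $\Delta=\|b\|=\sqrt{1+E}$.

Then (2.3) holds. Since $e_{j+1}$ is a multiple of $v_j-v_{j-1}$, the matrix $A$ is tridiagonal, and $\mathcal K_{n-1}\subseteq{\rm span}\{v_0,\ldots,v_{N-1}\}$. Taking inner products with the $v_j$ shows that $b-Ab=v_1$, which is orthogonal to $Ab$. Thus $x_1=b$ and $\|r_1\|=1$. For every $\varepsilon$, Algorithm 1 returns $\hat x=b$ in its first iteration, and $2q(b)=E+2$.

**Theorem 4.1.** *In Example 1, let $x^\delta\in\mathcal K_{n-1}$ be feasible with $f(x^\delta)\le f(\hat x)$. For instance, $x^\delta$ may be $\hat x$ or any of the first $n-1$ GLTR iterates. As $\delta\to0$, the following hold.*

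(i) *If $0<t\le1/\varphi$ and $E=2t(1+t)/(1-2t^2)$, then $f(x^\delta)/\min_{\|z\|\le\Delta_t}f(z)\to t(1+t)$. The limit is strictly smaller if $\Delta_t$ is replaced by a larger radius.*

(ii) *If $E=7+4\sqrt3$, then $\angle(x^\delta,x_{\rm opt})\to30^\circ$.*

(iii) *If $E=3$, then the inequality of Theorem 3.3, applied to $x_1$ with $\rho=1$, becomes an equality in the limit.*

*Proof.* The vectors $v_0$ and $v_1$ do not depend on $\delta$, and $v_N\to v_1$. On their span, define

$$q_0(\zeta_0v_0+\zeta v_1)=\zeta_0+\zeta-\frac{\zeta_0^2}{2m_0}.$$

The vector $y=b-v_1$ is orthogonal to the unit vector $v_1$, and $\|y\|^2=E$. In this basis,

$$q_0(\mu y+\nu v_1)=E\Big(\mu-\frac{\mu^2}2\Big)+\nu.$$

So the unique maximizer of $q_0$ on the disc of radius $R$ is

$$z_\lambda=\frac y{1+\lambda}+\frac{v_1}\lambda,\qquad\text{where }\lambda>0\text{ solves }\ \frac E{(1+\lambda)^2}+\frac1{\lambda^2}=R^2.$$

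The maximum is strictly increasing in $R$.

For $z=\sum_j\zeta_jv_j$, we have $b^Tz=\sum_j\zeta_j$ and $q(z)=b^Tz-\sum_j\zeta_j^2/(2m_j)$. Suppose that $\|z\|\le R$ and $q(z)\ge0$. Then $\sum_j\zeta_j^2/m_j\le2\|b\|R$. Hence $\zeta_j=O(\sqrt\delta)$ for $0<j<N$, and $\zeta_0$ is bounded. So is $\zeta_N$, because $b^Tz$ is bounded. Consequently,

$$z=\zeta_0v_0+\zeta_Nv_1+o(1),\qquad q(z)\le q_0(\zeta_0v_0+\zeta_Nv_1)+o(1).\tag{4.1}$$

Conversely, $q(\zeta_0v_0+\zeta v_N)\to q_0(\zeta_0v_0+\zeta v_1)$ for fixed $\zeta_0$ and $\zeta$. It follows that the maximum and the maximizer of $q$ on the ball of radius $R$ converge to $q_0(z_\lambda)$ and $z_\lambda$.

For $x^\delta$, we have $\zeta_N=0$. By (4.1), each limit point is $\mu b$ with $|\mu|\le1$ and $q_0(\mu b)\ge q_0(b)$. Since $q_0(\mu b)$ is strictly increasing on $[-1,1]$, we get $x^\delta\to b$ and $2q(x^\delta)\to E+2$.

In case (i), substitution gives $\|z_t\|=\Delta_t$ and

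$$2t(1+t)\,q_0(z_t)=t(1+t)\Big(\frac{E(1+2t)}{(1+t)^2}+\frac2t\Big)=\frac{2+2t-2t^2}{1-2t^2}=E+2.$$

In case (ii), take $\lambda=(\sqrt3-1)/2$. Both orthogonal components of $z_\lambda$ have length $1+\sqrt3$, so $\|z_\lambda\|=\Delta$ and $\angle(z_\lambda,y)=45^\circ$. The vector $b=y+v_1$ lies in the same quadrant and makes the angle $\arctan(2-\sqrt3)=15^\circ$ with $y$.

In case (iii), $\lambda=1/2$. Then $2q(b)-\lambda\|b\|^2=3$, whereas $2q_0(z_\lambda)-\lambda\|z_\lambda\|^2=4$. □

**Remark 5.** The same family shows that the gap between the two truncated methods is real. With the radius $\Delta=\|m_0v_0\|$, tCG stops at $m_0v_0$ with decrease $m_0/2$, while $q_0(\Delta v_1)=m_0/\sqrt{1+E}$. Letting $\delta\to0$ and then $E\to0$ shows that Yuan's fraction $1/2$ cannot be raised for tCG.

## 5. Conclusions

We have determined the worst-case quality of a truncated minimal residual step for the convex TRS. With no estimate of the multiplier and no stored basis, the step attains the fraction $0.8392\ldots$ of the optimal decrease, is at least as good as every point of the ball of radius $\Delta/\sqrt\varphi$, and lies within $30^\circ$ of a solution. These constants are sharp. When the multiplier is fixed from a sufficiently accurate Rayleigh quotient, the same fraction is attained for nonconvex problems, including the hard case, and the fraction $3/4$ is attained for cubic regularization.

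We do not claim that the constants in (3.7b), Corollary 3.3 and Theorem 3.4 are optimal. Their best values, and the behavior of the guarantees in floating-point arithmetic, are not settled here.
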